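# Lucky Parents: Decoding Noise Limits Overfitting in Knowledge-to-Prompt Refinement

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowledge-to-Prompt (K2P) refinement shows a teacher a few search questions and scores its revised prompt on the same search set. The revision becomes the new parent if it beats the parent's cached score. We ask how long this loop can run before its scores become unreliable. With student randomness shared across prompts, $n$ refinement slots can overfit $n$ questions. With independent decoding and a fixed positive noise level, constant overfitting takes $\exp(\Theta(n^{1/3}))$ slots, even if the teacher sees every question many times. More precisely, for $R\ge n$ slots and fixed bank and batch sizes, the worst-case search optimism is

$$
\Theta\!\left(\min\left\{1,\ \frac{(\log R)^{3/2}}{n^{1/2}}+\sqrt\Delta\,\frac{(\log R)^{3/4}}{n^{1/4}}\right\}\right),
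$$

where $\Delta$ bounds the true improvement available. The upper bound holds for every prompt space and feedback ordering, with no acceptance margin. The same rate governs how far the search parent can fall below the best archived prompt. The guarantee fails if the parent is re-scored, if the teacher remembers rejected feedback, or if batches contain about $\sqrt n$ cases.

## 1 Introduction

A stronger model can improve a frozen student by rewriting its instructions. K2P (Zhang et al., 2026) does this without labels. A teacher inspects a few cases, preferably ones on which the student disagrees with it, and revises the current *parent* prompt. The revision replaces the parent if its agreement on a fixed search set is strictly higher than the parent's cached score.

The guarantee for K2P contains a *search-optimism* term $\Gamma_s$, the expected excess of the final parent's search agreement over its population agreement. Zhang et al. bound it by $\sqrt{\log|\Pi|/(2n)}$ for a prompt space $\Pi$. This says nothing once prompts can hold order $n$ bits. A useful bound for long runs may seem impossible, because the teacher reads the very questions on which it is scored.

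Their analysis lets the student's decoding randomness be either shared across prompts or drawn independently. We ask *whether this choice changes how long refinement can safely continue*. For a single comparison, sharing randomness is a standard way to reduce variance. Over a whole run, we find that independent decoding raises the safe number of slots from linear in $n$ to exponential in $n^{1/3}$.

The reason is that a noisy score rarely beats a record by a single question. Each parent update tends to raise the cached score by at least order $1/\sqrt{n\log R}$, so updates are few. Moreover, a feedback case can enter the parent only through an accepted revision. Few updates therefore carry little information about the search set.

Our contributions are:

1. **A guarantee for the unmodified update rule.** We bound the number of parent updates and the search error of every archived prompt, with no dependence on $\Pi$.
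2. **A matching lower bound.** A teacher that ignores its feedback attains the bound, including both logarithmic exponents, for every $\Delta\ge0$. This also determines how much K2P's archive can be worth.
3. **The design choices that matter.** One simple example overfits under each of four changes: shared seeds, re-scoring, teacher memory, and large feedback batches.

## 2 Related Work

**Adaptive reuse of evaluation data.** Counting accept/reject transcripts gives error $O(\sqrt{R/n})$ when no examples are revealed (Dwork et al., 2015). Bertran et al. (2026) obtain $O(\sqrt{j\log R/n})$ at the $j$th strict improvement and impose a cap on $j$. Without a cap there can be $n$ improvements, so neither bound controls runs with $R\ge n$. We combine this counting idea with sample compression (Littlestone and Warmuth, 1986) and prove that decoding noise itself limits $j$.

**Mechanisms that limit overfitting.** The Ladder imposes an acceptance margin (Blum and Hardt, 2015), and the Shaky Ladder also injects calibrated noise (Hardt, 2017). Their leaderboard errors are $\widetilde O(n^{-1/3})$ and $\widetilde O(n^{-2/5})$, but they change the acceptance rule and reveal no examples. Blanc (2023) shows that subsampling noise protects adaptive queries. Zrnic and Hardt (2019) obtain protection by restricting the analyst's memory. Our lower bound builds on Hardt's shifted majority attack, which spends true accuracy to keep receiving feedback. We extract logarithmically many informative records from each shift, and we show that earlier overfitting can pay for later shifts.

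**Noise in self-improvement loops.** The closest work is by Hu and Tang (2026). They suggest that an incumbent's lucky score acts as an implicit threshold, call this *lock-in*, and study it empirically without modeling its dynamics. Li (2026) studies score inflation under caching. Chen et al. (2026) note that i.i.d. score errors give a harmonic number of updates when all proposals are equally good. We treat arbitrary adaptive proposals and obtain the sharp worst-case rate.

## 3 Problem Setup

Let $\Pi$ be a countable prompt space. A search *item* is a question together with its cached teacher solution. The items $z_1,\dots,z_n$ are i.i.d.

**Responses and agreement.** Let $c_i(p)\in\{0,1\}$ indicate that the student's response to item $i$ under prompt $p$ agrees with the teacher reference. Write $f_p(z)$ for the probability of agreement on item $z$. Search and population agreement are

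$$
\widehat J_s(p)=\frac1n\sum_{i=1}^n c_i(p),\qquad \widetilde J(p)=\mathbb E f_p(z).
$$

We call $n\widehat J_s(p)$ the *count* of $p$.

**Decoding noise.** Unless stated otherwise, decoding is *independent*. Given the items, responses are independent across prompt–item pairs, and each has a law determined by its own prompt and item. Each pair is decoded once and then cached. The noise level of a prompt is

$$
v(p)=\mathbb E\big[f_p(z)(1-f_p(z))\big].
$$

Two decodings of a fresh item differ in agreement status with probability $2v(p)$, so $v(p)$ can be estimated without labels.

## 4 Refinement with a Cached Parent

We analyze the following abstraction of K2P. An initial bank $\mathcal P$ of $M$ prompts is generated independently of the search items and responses. Its search winner is $p_0$. Each slot $t=1,\dots,R$ has three operations.

1. **Feedback.** An arbitrary rule, which may inspect all items and cached responses, picks an ordered list of at most $b$ indices. The batch $\mathcal B_t$ contains those items and the cached responses of $p_{t-1}$ to them.
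2. **Revision.** The teacher returns $q_t=F_t(p_{t-1},\mathcal B_t,\omega)$. The map $F_t$ is arbitrary. The variable $\omega$ collects the bank, the source data, and the teacher's randomness, and is independent of the search items and responses.
3. **Update.** The revision enters the archive $\mathcal C$, which starts as $\mathcal P$. We set $p_t=q_t$ if $\widehat J_s(q_t)>\widehat J_s(p_{t-1})$, and $p_t=p_{t-1}$ otherwise.

A slot may be skipped before scoring, which covers inadmissible revisions and early stopping. K2P's feedback rule puts unused disagreements first. Its revision template contains only the parent and the current batch, as in operation 2.

Let $A_t$ be the number of parent updates through slot $t$. Define the observed gain and the true headroom by

$$
H_t=\widehat J_s(p_t)-\widehat J_s(p_0),\qquad
\Delta_{\mathcal P}=\sup_{p\in\Pi}\widetilde J(p)-\max_{p\in\mathcal P}\widetilde J(p).
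$$

We study the archive's search error, the search optimism, and the parent's deficit:

$$
e_{\mathcal C}=\max_{p\in\mathcal C}|\widehat J_s(p)-\widetilde J(p)|,\qquad
\Gamma_s=\big[\mathbb E\{\widehat J_s(p_R)-\widetilde J(p_R)\}\big]_+,\qquad
\Delta_{\rm par}=\max_{p\in\mathcal C}\widetilde J(p)-\widetilde J(p_R).
$$

Clearly $\Gamma_s\le\mathbb E e_{\mathcal C}$. Since $p_R$ maximizes $\widehat J_s$ over $\mathcal C$, also $\Delta_{\rm par}\le2e_{\mathcal C}$.

## 5 Theoretical Analysis

**Noise limits updates.** For $\sigma,\delta\in(0,1/2]$, put

$$
\ell=\log\frac{16R}{\delta},\qquad
\Lambda=\ell+\log M+b\log(n+1),\qquad
u=\frac{\Lambda}{\sigma}\sqrt{\frac{\ell}{n}}.
$$

**Theorem 1 (Search error under independent decoding).** *Suppose $u\le\sigma^2/200$. With probability at least $1-\delta$, the following holds. If every accepted revision has $v(q_t)\ge\sigma^2$, then*

$$
A_R\le\frac{48H_R\sqrt{n\ell}}{\sigma}+3\ell \tag{1}
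$$

*and*

$$
e_{\mathcal C}\le\min\Big\{u+7\sqrt{uH_R},\ \ 97u+7\sqrt{u\Delta_{\mathcal P}}\Big\}. \tag{2}
$$

The noise condition concerns the population. The proof rules out a teacher that removes the noise on the search questions alone.

The first bound in (2) uses the observed gain. It shows that the true gain $\widetilde J(p_R)-\widetilde J(p_0)$ is at least $H_R-14\sqrt{uH_R}-2u$. Thus almost all of an observed gain much larger than $u$ is real. Appendix A gives the proof.

**The worst-case rate.** Define

$$
u_0=\frac{(\log R)^{3/2}}{\sqrt n},\qquad
\psi=\min\big\{1,\ u_0+\sqrt{\Delta u_0}\big\}.
$$

**Theorem 2 (Sharp search optimism and parent deficit).** *Fix $M,b\ge1$ and $0<\sigma^2\le1/6$. There are constants $c,C,n_0>0$ such that, for all $n\ge n_0$, $R\ge n$, and $\Delta\in[0,1]$,*

$$
c\psi\le\sup\Gamma_s\le C\psi,\qquad
c\psi\le\sup\mathbb E\Delta_{\rm par}\le C\psi. \tag{3}
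$$

*The suprema range over tasks, students, teachers, and prompt spaces with $\inf_\Pi v\ge\sigma^2$ and $\Delta_{\mathcal P}\le\Delta$ almost surely. The bounds hold for every feedback rule. The lower bounds use correct reference answers and a teacher that reads only the parent.*

The lower-bound teacher tries random perturbations in phases. With $L=\log R$, a phase yields about $L$ accepted perturbations, typically with correlation $\sqrt{L/n}$ with the search set. Opening the next phase costs $\sqrt{L/n}$ in mean search agreement. Combining $K$ phases produces optimism $\gamma\asymp L\sqrt{K/n}$. Both headroom and accumulated optimism can pay for new phases, so $K\sqrt{L/n}\asymp\Delta+\gamma$. This suggests $\gamma^2\asymp u_0(\Delta+\gamma)$, which is the rate proved in Appendix B.

**Corollary 1 (Safe budgets and the value of the archive).** *In the setting of Theorem 2:*

1. *Worst-case search optimism tends to zero if and only if $\log R=o(n^{1/3})$.*
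2. *Suppose $R\le\exp(n^{1/3})$, and let $p_S^*$ maximize agreement over $\mathcal C$ on $n$ independent reserved items. Then $\sup\mathbb E[\widetilde J(p_S^*)-\widetilde J(p_R)]=\Theta(\psi)$.*

K2P keeps an archive because search may undervalue candidates. For polynomial budgets and constant headroom, the largest possible benefit of doing so is $n^{-1/4}(\log R)^{3/4}$, up to constants.

**Resource conditions and scope.** We have not optimized constants, and Theorem 1 gives no numerical guarantee at the published size $n=80$. It requires independent items and does not cover greedy decoding, for which $v=0$. The lower bound uses an artificial student and long prompts, so it describes the worst case only. The upper bounds concern agreement. Converting them to accuracy still requires an assumption on the teacher, such as the discrimination condition of Zhang et al. (2026).

## 6 Analysis of the Design Choices

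Consider questions $(k,y)$ drawn uniformly from $[n^3]\times\{\pm1\}$, with correct answer and teacher reference both equal to $y$. A prompt is a table $s\in\{-1,0,1\}^{n^3}$, and

$$
f_s(k,y)=\tfrac12+\tfrac14\,y\,s(k). \tag{4}
$$

Every prompt has $\widetilde J=1/2$ and $v\ge3/16$. The bank contains only the zero table. The *copying teacher* sets $s(k)=y$ for each feedback case, and feedback puts unused disagreements first. With $b=1$ and $R\ge n$, Theorem 2 gives $\Gamma_s=O(u_0)$, although this teacher does nothing but memorize.

**Proposition 1 (Four ways to lose the guarantee).** *In this example, each of the following changes gives $\Gamma_s\ge1/40$ for all sufficiently large $n$ and all $R\ge n$.*

- **(a) Shared seeds.** *Set $c_i(p)=\mathbf 1\{U_i\le f_p(z_i)\}$, with one independent uniform $U_i$ per item.*
- **(b) Re-scoring.** *Decode the parent afresh for every comparison, replacing its cached responses.*
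- **(c) Teacher memory.** *Let the teacher store its first $\lfloor n/4\rfloor$ feedback cases and copy them in one revision.*
- **(d) Large batches.** *Take $b=\lceil10\sqrt{n\log n}\rceil$.*

Changes (a) and (b) leave the distribution of each individual evaluation unchanged, and both are common remedies for evaluation noise. For polynomial $R$, Theorem 1 gives vanishing error whenever $b=o(\sqrt n/\log^{3/2}n)$. Together with (d), this locates the critical batch size at $\sqrt n$, up to logarithmic factors. Appendix C proves the proposition.

## 7 Conclusion

Independent decoding, a cached parent score, and a teacher without memory together limit overfitting in K2P. We determined the worst-case search optimism up to constants for all budgets $R\ge n$ and all levels of headroom. Removing any one of the three features allows constant overfitting within $n$ slots. The sharp dependence on a vanishing noise level remains open.

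## References

Bertran, M. A., Roth, A., and Wu, Z. S. (2026). What fits (into few tokens) doesn't overfit: Compression and generalization in ML research agents. arXiv:2606.11045.

Blanc, G. (2023). Subsampling suffices for adaptive data analysis. *STOC*.

Blum, A. and Hardt, M. (2015). The Ladder: A reliable leaderboard for machine learning competitions. *ICML*.

Chen, Z., Zhu, D., and Zheng, L. N. (2026). Auditing the product, not the recursion: The evaluation evidence behind recursive self-improvement claims. arXiv:2610.27610.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., and Roth, A. (2015). Generalization in adaptive data analysis and holdout reuse. *NeurIPS*.

Hardt, M. (2017). Climbing a shaky ladder: Better adaptive risk estimation. arXiv:1706.02733.

Hu, L. and Tang, Y. (2026). The winner's curse in LLM self-improvement loops: Selection noise, lock-in, and acceptance rules. arXiv:2610.09239.

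Li, X. (2026). Verifier noise is a temperature: Testing tilt predictions in finite-budget LLM-guided search. arXiv:2611.09699.

Littlestone, N. and Warmuth, M. (1986). Relating data compression and learnability. Technical report, University of California, Santa Cruz.

Zhang, Y., Lu, H., Zhong, W., and Ma, P. (2026). K2P: Label-free knowledge to prompt distillation. arXiv:2609.38898.

Zrnic, T. and Hardt, M. (2019). Natural analysts in adaptive data analysis. *ICML*.

## Appendix A. The Upper Bound

### A.1 Overshoot of a Noisy Count

**Lemma 1.** *Let $X$ be a sum of independent Bernoulli variables, with variance $V>0$. Let $\tau$ be an integer with $\Pr(X>\tau)\ge2e^{-\ell}$, for some $\ell>0$. Then, for every $w>0$,*

$$
\Pr(X\le\tau+w\mid X>\tau)\le4w\sqrt{\ell/V}.
$$

*Proof.* The left side is zero if $w<1$. The right side exceeds one if $w\ge1$ and $\ell>V$. So assume $w\ge1$ and $\ell\le V$.

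Write $X=\sum_ic_i$ and $\mu=\mathbb EX$. Put $d=\lfloor w\rfloor+1\le2w$ and $\varphi(x)=\min\{(x-\tau)_+,d\}$. The Bernoulli covariance identity, familiar from Stein's method, gives

$$
\begin{aligned}
\operatorname{Cov}(c_i,\varphi(X))
&=\operatorname{Var}(c_i)\,\mathbb E[\varphi(X-c_i+1)-\varphi(X-c_i)]\\
&=\operatorname{Var}(c_i)\Pr(\tau\le X-c_i\le\tau+d-1)\\
&\ge\operatorname{Var}(c_i)\Pr(\tau<X\le\tau+w).
\end{aligned}
$$

Sum over $i$ and use $0\le\varphi(X)\le d\,\mathbf 1\{X>\tau\}$ to obtain

$$
V\Pr(X\le\tau+w\mid X>\tau)\le2w\,\mathbb E\big[|X-\mu|\mid X>\tau\big].
$$

Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $\mathbb Ee^{\lambda|X-\mu|}\le2e^{\lambda^2V}$ for $0<\lambda\le1$. Jensen's inequality then bounds the conditional expectation by $\lambda V+\ell/\lambda$. Take $\lambda=\sqrt{\ell/V}$. ∎

### A.2 Replaying a Short Lineage

Give bank members depth $0$, and give $q_t$ depth $A_{t-1}+1$. Let

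$$
V(p)=\sum_if_p(z_i)(1-f_p(z_i)).
$$

**Lemma 2.** *Let $n\ge2$. With probability at least $1-\delta/5$, every candidate $p$ of depth $k$ with $(k+1)\Lambda\le\sigma^2n/4$ satisfies*

$$
|\widehat J_s(p)-\widetilde J(p)|\le\sqrt{(k+1)\Lambda/n},
$$

*and also satisfies $V(p)\ge\sigma^2n/4$ if $v(p)\ge\sigma^2$.*

*Proof.* Let $Z_i$ consist of $z_i$ and the responses of all prompts to it. The $Z_i$ are i.i.d. and independent of $\omega$.

A *description* of depth $k$ consists of a bank index and $k$ pairs, each containing a slot number and an ordered list of at most $b$ indices. There are at most $M(R(n+1)^b)^k$ descriptions of depth $k$. To replay one, start from the bank member and apply the teacher map at each listed slot to the listed cases. Descriptions that produce an inadmissible revision are discarded. Every actual candidate of depth $k$ is the replay of such a description.

Fix a description, and let $I$ be the set of its indices. Condition on $\omega$ and $(Z_i)_{i\in I}$. This fixes the replayed prompt $p$, while the other $Z_i$ remain i.i.d. Put $x=(k+1)\Lambda/n\le1/16$. Since $b\le\Lambda$, we have $|I|\le kb\le xn$. By Hoeffding's inequality, except with probability $2e^{-(k+1)\Lambda}$,

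$$
|\widehat J_s(p)-\widetilde J(p)|\le x+\sqrt{x/2}\le\sqrt x.
$$

If $v(p)\ge\sigma^2$, the variables $4f_p(z_i)(1-f_p(z_i))\in[0,1]$ for $i\notin I$ have total mean at least $2\sigma^2n$. The multiplicative Chernoff bound gives

$$
\Pr\{V(p)<\sigma^2n/4\}\le e^{-\sigma^2n/4}\le e^{-(k+1)\Lambda}.
$$

The total failure probability over all descriptions is at most $3\sum_{k\ge0}(\delta/16)^{k+1}\le\delta/5$. ∎

### A.3 Proof of Theorem 1

**Counting noisy updates.** A previously scored prompt cannot be accepted, because the parent has the highest cached score. Call slot $t$ *regular* if it scores a new prompt with $V(q_t)\ge\sigma^2n/4$. Given the items and the history before scoring, the count of a new prompt is a sum of independent Bernoulli variables with variance $V(q_t)$.

The probability of an acceptance in some slot whose conditional acceptance probability is below $2e^{-\ell}$ is at most $2Re^{-\ell}=\delta/8$.

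In the other regular slots, call an acceptance *long* if it raises the count by more than $w=\sigma\sqrt{n/\ell}/16$, and *short* otherwise. By Lemma 1, such an acceptance is long with conditional probability at least $1/2$. Let $N_t^{\rm long}$ and $N_t^{\rm short}$ count the two kinds through slot $t$. Then

$$
(3/2)^{N_t^{\rm short}}(1/2)^{N_t^{\rm long}}
$$

is a nonnegative supermartingale starting at one. By Ville's inequality, it stays below $e^\ell$ except with probability $e^{-\ell}\le\delta/16$. In that case $N_t^{\rm short}\le2N_t^{\rm long}+3\ell$ for all $t$. Also $wN_t^{\rm long}\le nH_t$. Outside these two failure events, for all $t$,

$$
\#\{\text{accepted regular slots through }t\}\le48H_t\sqrt{n\ell}/\sigma+3\ell. \tag{A1}
$$

**All accepted slots are regular.** Inequality (A1) and Lemma 2 hold together with probability at least $1-\delta$. Work on this event, and suppose every accepted revision has $v\ge\sigma^2$.

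Assume inductively that all accepted slots before $t$ are regular. Then (A1) bounds $A_{t-1}$. Since $\ell>2$, the depth $k=A_{t-1}+1$ satisfies

$$
\frac{(k+1)\Lambda}{n}\le48uH_{t-1}+\frac{4\ell\Lambda}{n}\le48uH_{t-1}+u^2\le\frac{\sigma^2}{4}. \tag{A2}
$$

Here we used $4\ell\Lambda/n=4\sigma^2u^2/\Lambda\le u^2$, then $H_{t-1}\le1$ and $u\le\sigma^2/200$. Lemma 2 therefore applies to $q_t$. If $q_t$ is accepted, slot $t$ is regular. This completes the induction and proves (1).

**Search error.** Lemma 2 and (A2) give

$$
e_{\mathcal C}^2\le48uH_R+u^2,
$$

where bank members are covered by $\Lambda/n\le u^2$. This proves the first bound in (2).

The initial parent scores at least as well as the bank member with the highest population agreement. Hence $H_R\le\Delta_{\mathcal P}+2e_{\mathcal C}$, and

$$
e_{\mathcal C}^2\le96ue_{\mathcal C}+48u\Delta_{\mathcal P}+u^2.
$$

Solving gives $e_{\mathcal C}\le96u+\sqrt{48u\Delta_{\mathcal P}+u^2}$, which implies the second bound. ∎

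## Appendix B. The Sharp Rate

### B.1 Reduction to a High-Probability Construction

Throughout this appendix, $o(1)$ terms tend to zero as $n\to\infty$, uniformly in $R\ge n$ and $\Delta$.

**Proposition 2.** *In the setting of Theorem 2, there are an instance of the stated form and a number $\gamma\ge c\psi$ such that, with probability $1-o(1)$,*

$$
\widehat J_s(p_R)-\widetilde J(p_R)\ge\gamma
\quad\text{and}\quad
\Delta_{\rm par}\ge\gamma.
$$

*Proof of Theorem 2.* Take $\delta=1/n$, so that $u=O(u_0)$. If $u\le\sigma^2/200$, Theorem 1 gives $e_{\mathcal C}=O(\psi)$ with probability at least $1-1/n$. Otherwise $\psi$ is bounded below, and the same conclusion follows from $e_{\mathcal C}\le1$. Since $1/n=o(\psi)$, both upper bounds follow.

In the instance of Proposition 2, $\Delta_{\rm par}\ge0$ gives $\mathbb E\Delta_{\rm par}\ge(1-o(1))\gamma$. On the failure event, the parent's optimism is at least $-e_{\mathcal C}$. The preceding paragraph therefore gives

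$$
\Gamma_s\ge(1-o(1))\gamma-o(\psi)-1/n\ge\gamma/2.\qquad∎
$$

*Proof of Corollary 1.* Part 1 holds because $\psi\to0$ exactly when $u_0\to0$.

For part 2, Hoeffding's lemma gives

$$
0\le\mathbb E\Big[\max_{p\in\mathcal C}\widetilde J(p)-\widetilde J(p_S^*)\Big]\le\sqrt{\frac{\log(M+R)}{2n}},
$$

as shown in the proof of Theorem 1 of Zhang et al. (2026). The right side is $o(u_0)$, and $u_0\le\psi$ in the stated range. Subtract this expectation from $\mathbb E\Delta_{\rm par}$ and apply (3). ∎

### B.2 The Construction

It suffices to prove Proposition 2 for $R\le\exp(n^{1/3})$. The construction ends at a prompt that is never replaced. For larger $R$, we can therefore use the instance for $\lfloor\exp(n^{1/3})\rfloor$ slots, where already $\psi\ge1/2$. From now on, $u_0\le1$ and $n$ is sufficiently large.

**Parameters.** Set

$$
L=\log R,\qquad D=\sqrt{nL},\qquad m=\lfloor L/20\rfloor,
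$$

$$
c_1=\frac1{6000},\qquad \rho=\Big(\frac{c_1}{24}\Big)^2,\qquad \kappa=\Big(\frac{c_1\rho}{192}\Big)^2,\qquad \Delta'=\min\{\Delta,\rho\}.
$$

There will be $K$ phases of $m$ updates. Population agreement rises by $h$ between phases.

- **Case I:** if $n\Delta'<4mD$, take $h=0$ and $K=\lfloor\kappa m\rfloor$.
- **Case II:** otherwise, take $h=4D/n$ and $K=\lfloor\Delta'/h\rfloor\ge m$.

Finally, put

$$
N=Km,\qquad \theta=\frac1{\lceil\sqrt N/\rho\rceil},\qquad \gamma=\frac{c_1\rho}{256}\cdot\frac{D\sqrt N}{n}.
$$

Note that $(D\sqrt N/n)^2=NL/n$. In Case I, $NL/n\asymp u_0^2$ and $\Delta=O(u_0)$. In Case II, $NL/n\asymp\Delta u_0$ and $\Delta=\Omega(u_0)$. Thus $\gamma\asymp\psi$ in both cases, and

$$
Kh\le\Delta',\qquad K\le\sqrt n,\qquad D\sqrt N\le n,\qquad \rho/2\le\theta\sqrt N\le\rho. \tag{B1}
$$

**Task and student.** Use the questions $(k,y)$ of Section 6. The prompts are the lists $(s_1,\dots,s_j)$ of vectors in $\{\pm1\}^{n^3}$ with $0\le j\le N$, together with a *terminal* version of each list of length $N$. A list defines running votes by $a_0=0$ and

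$$
a_j(k)=a_{j-1}(k)+\theta s_j(k)\mathbf 1\{|a_{j-1}(k)|<1\}.
$$

These remain in $[-1,1]$ because $1/\theta$ is an integer.

Phase $r\in\{0,\dots,K-1\}$ consists of the lengths $rm<j\le(r+1)m$. The empty list has $f\equiv1/2$. A list of length $j$ in phase $r$ has

$$
f(k,y)=g_r(k,y)+\tfrac18\,y\,s_j(k),\qquad
g_r(k,y)=\tfrac12+rh+\tfrac18\,y\,a_{rm}(k).
$$

A terminal prompt has

$$
f(k,y)=\tfrac12+(K-1)h-\gamma+\tfrac14\,y\,a_N(k).
$$

The bank contains the empty list and $M-1$ extra prompts with $f\equiv1/4$.

All these probabilities lie in $[0.24,0.76]$, so $v\ge1/6$. Averaging over $y$ gives population agreement $1/2+rh$ in phase $r$, and $1/2+(K-1)h-\gamma$ for a terminal prompt. Hence $\Delta_{\mathcal P}\le\Delta$.

**Teacher.** Given a list shorter than $N$, the teacher appends a uniform sign vector. Given a list of length $N$, it proposes the terminal version. Given any other parent, it repeats that parent.

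### B.3 The Chain of Accepted Revisions

With probability $1-o(1)$, the search indices $k_i$ are distinct, $p_0$ is the empty list, and no sign vector is drawn twice. We may therefore condition on items with distinct indices and analyze the process that starts from the empty list and scores every proposed list afresh. We let this process run without a slot limit and then bound the number of slots it uses.

Write

$$
s_{j,i}=y_is_j(k_i),\qquad a_{j,i}=y_ia_j(k_i),\qquad \Phi_j=\sum_ia_{j,i}.
$$

All norms below are Euclidean norms over the $n$ search items. Within phase $r$, write $g_i=g_r(k_i,y_i)$.

Let $Q_r$ be the law of a proposal's signs and agreement indicators in phase $r$. Under $Q_r$, the pairs $(s_i,c_i)$ are independent, each $s_i$ is a uniform sign, and $\Pr(c_i=1\mid s_i)=g_i+s_i/8$. Consequently $c_i\sim\operatorname{Bernoulli}(g_i)$, and Bayes' rule gives

$$
\mathbb E[s_i\mid c_1,\dots,c_n]=\frac{c_i-g_i}{8g_i(1-g_i)}. \tag{B2}
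$$

The count $X=\sum_ic_i$ has variance at least $n/5$ and mean

$$
\mu_r=n/2+nrh+\Phi_{rm}/8.
$$

Call the $j$th acceptance *step* $j$, and let $X_j$ be its count. Let $X_0$ be the count of the empty list. Put $\pi_j=Q_r(X>X_{j-1})$, where $r$ is the phase of $j$. Given the earlier steps, step $j$ has law $Q_r(\,\cdot\mid X>X_{j-1})$. Given the whole chain, its waiting time is geometric with mean $1/\pi_j$.

For the analysis, halt the chain just before step $j$ in either of two cases:

- **(H1)** Step $j$ would open a phase, and $\pi_j<1/m$.
- **(H2)** Step $j$ would not open a phase, and $\pi_j<1/R$.

Every performed step thus has $\pi_j\ge1/R$. We establish estimates for the performed steps and then show that the chain is unlikely to halt.

### B.4 Proof of Proposition 2

**Waiting times.** For a performed step, let $U_j=Q_r(X\ge X_j)/\pi_j$. Given the earlier steps, $\Pr(U_j\le x)\le x$ for all $x\ge0$. Hence the conditional expectation of $U_j^{-2/3}$ is at most $3$.

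With probability at least $1-N/R^2$, all $U_j$ exceed $R^{-2}$, so that $Q_r(X\ge X_j)\ge R^{-3}$. Apply Lemma 1 with $\tau=X_j-1$, $w=1$, and $\ell=4L$:

$$
Q_r(X=X_j\mid X\ge X_j)\le4\sqrt{20L/n}\le1/2.
$$

Within a phase, it follows that $\pi_{j+1}\ge\pi_jU_j/2$.

For each step $j$ that is performed or at which (H2) occurs, set $W_j=m\prod_{j'}(2/U_{j'})$. The product runs over the earlier steps of the same phase. Set $W_j=0$ for all other steps. On the event above, $1/\pi_j\le W_j$ whenever $W_j>0$. Since $3\cdot2^{2/3}<5$ and $K\le\sqrt R$,

$$
\mathbb E\sum_jW_j^{2/3}\le Nm5^m\le m^2R^{0.5+0.081}=o(R^{0.6}).
$$

By Markov's inequality, with probability $1-o(1)$,

$$
\sum_jW_j\le\Big(\sum_jW_j^{2/3}\Big)^{3/2}\le R^{0.9}.
$$

On these events, (H2) never occurs, and the conditional mean of the total waiting time is at most $R^{0.9}$. Thus the performed steps use fewer than $R$ slots with probability $1-o(1)$.

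**Deviations at accepted steps.** Let $\beta\in\mathbb R^n$ be determined by the earlier steps. We condition on an event of probability at least $1/R$, so Hoeffding's inequality shows that each of

$$
\Big|\sum_i\beta_is_{j,i}\Big|\le3\|\beta\|\sqrt L,\qquad
\Big|\sum_i\beta_i(c_i-g_i)\Big|\le2\|\beta\|\sqrt L \tag{B3}
$$

fails at step $j$ with probability at most $2R^{-3}$. We use three vectors $\beta$ per step, so all applications hold together with probability $1-o(1)$.

First, $\beta_i=1$ gives

$$
|X_j-\mu_r|\le2D. \tag{B4}
$$

Second, call item $i$ *active* if $|a_{j-1,i}|<1$. Taking $\beta_i=a_{j-1,i}\mathbf 1\{i\text{ active}\}$ gives

$$
\|a_j\|^2\le\|a_{j-1}\|^2+6\theta D+\theta^2n.
$$

By (B1), it follows that $\|a_j\|^2\le7\rho n$ at every step.

Third, put

$$
\lambda_i=\frac{\mathbf 1\{i\text{ active}\}}{4g_i(1-g_i)}.
$$

Since $|g_i-1/2|\le0.135$, active items satisfy $|\lambda_i-1|\le|g_i-1/2|\le\rho+|a_{rm,i}|/8$. Inactive items satisfy $|\lambda_i-1|=|a_{j-1,i}|$. Therefore

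$$
\|\lambda-\mathbf 1\|\le\sqrt n\,\big(\rho+\tfrac98\sqrt{7\rho}\big)\le3\sqrt{\rho n}.
$$

Taking $\beta=\lambda-\mathbf 1$ in (B3), and using $6\sqrt\rho=c_1/4$, yields

$$
\sum_i\lambda_i(c_i-g_i)\ge X_j-\mu_r-c_1D/4. \tag{B5}
$$

**From high counts to votes.** By (B2),

$$
\Phi_j-\Phi_{j-1}=\theta\sum_{i\text{ active}}s_{j,i}
=\theta\Big\{\tfrac12\sum_i\lambda_i(c_i-g_i)+\xi_j\Big\},
$$

where $\xi_j$ is the sum of the active signs centered at their means in (B2).

Acceptance depends only on the agreement indicators. Given those indicators and the earlier steps, the signs therefore remain independent. Hoeffding's lemma bounds the conditional expectation of $e^{x\xi_j}$ by $e^{x^2n/2}$. Set $\xi_j=0$ for steps that are not performed. The sum of the $\xi_j$ over a phase is then at least $-2\sqrt mD$, except with probability $R^{-2}$.

For large $n$, we have $2\sqrt m\le c_1m/8$. Together with (B5), this shows that with probability $1-o(1)$ every completed phase satisfies

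$$
G_r:=\Phi_{(r+1)m}-\Phi_{rm}\ge\theta\Big\{\tfrac12\sum_{j\text{ in phase }r}(X_j-\mu_r)-\tfrac14c_1mD\Big\}.
$$

Call a completed phase *good* if $\sum_j(X_j-\mu_r)\ge c_1mD$, and *bad* otherwise. Using (B4) for bad phases, we obtain

$$
G_r\ge c_1\theta mD/4\quad\text{for good phases},\qquad
G_r\ge-2\theta mD\quad\text{for bad phases}. \tag{B6}
$$

**Most phases are good.** The first count in a phase stochastically dominates $X$ under $Q_r$. It is therefore at least $\mu_r-DL^{-1/4}$, except with probability $e^{-2\sqrt L}$.

Apply Lemma 1 with $\ell=2L$ and $w=D/(26L)$. Each performed step raises the count by more than $w$ with conditional probability at least $1-4\sqrt{10}/26>1/2$. Compare these indicators with fair coins, continuing with fair coins if the chain halts. The probability that the phase is completed with fewer than $m/5$ such increases among its steps $2,\dots,\lfloor m/2\rfloor$ is $e^{-\Omega(m)}$.

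Counts are increasing. Outside these two failure events, a completed phase thus has

$$
\sum_j(X_j-\mu_r)\ge\frac m2\cdot\frac{mw}5-\frac{mD}{L^{1/4}}
=mD\Big(\frac{m}{260L}-L^{-1/4}\Big)\ge c_1mD.
$$

Each phase is therefore bad with probability $o(1/L)$. In Case I, $K\le L$, so with probability $1-o(1)$ no phase is bad. In Case II, Markov's inequality shows that with probability $1-o(1)$ at most $c_1K/32$ phases are bad.

**Every phase opens.** In the first phase, $X_0$ and $X$ are independent $\operatorname{Bin}(n,1/2)$ variables. By the central limit theorem, $\pi_1$ converges in law to a uniform variable. Hence $\pi_1\ge1/m$ with probability $1-o(1)$.

Work on this event and all the preceding ones. After a completed phase,

$$
\mu_{r+1}-\mu_r=nh+G_r/8.
$$

In Case I, the phase is good and $\theta m\ge\rho/(2\sqrt\kappa)=96/c_1$, so (B6) gives $G_r/8\ge3D$. In Case II, $\theta m\le\rho$, so $G_r/8\ge-D$, while $nh=4D$. Thus $\mu_{r+1}\ge\mu_r+3D$ in both cases.

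By (B4), the parent's count is at most $\mu_{r+1}-D$. The next phase therefore opens with acceptance probability at least $1-R^{-2}$. So (H1) never occurs, and all $N$ steps finish in fewer than $R$ slots.

**The terminal revision.** Summing (B6) and using (B1),

$$
\Phi_N\ge\theta ND\Big\{\Big(1-\frac{c_1}{32}\Big)\frac{c_1}4-\frac{c_1}{16}\Big\}
\ge\frac{c_1\theta ND}{8}\ge16\gamma n.
$$

Given the search items, the terminal prompt's mean count exceeds $\mu_{K-1}$ by

$$
-\gamma n+\Phi_N/8+G_{K-1}/8\ge\gamma n-D.
$$

Its realized count is within $D$ of this mean with probability $1-o(1)$. Since $N\to\infty$, we have $\gamma n>4D$. The realized count therefore exceeds $\mu_{K-1}+2D\ge X_N$. The terminal prompt is accepted and remains the parent.

Its optimism is at least $\Phi_N/(4n)-D/n\ge\gamma$. Its population agreement is exactly $\gamma$ below that of the archived prompts from the last phase. ∎

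## Appendix C. Proof of Proposition 1

Put $n'=\lfloor n/4\rfloor$. The indices $k_i$ are distinct with probability $1-o(1)$. On this event, a prompt that has copied $j$ search items has mean count $n/2+j/4$.

In a fresh scoring, each item not yet shown disagrees independently with probability $1/2$. If at most $n'$ items have been shown, at least $n/3$ unshown items disagree, except with probability $e^{-\Omega(n)}$. By a union bound, with probability $1-o(1)$ feedback consists of unused disagreements until at least $n'$ items have been shown. Under shared seeds, only the initial scoring is needed for this statement.

**(a) Shared seeds.** Each of the first $n'$ slots shows a new item with $U_i>1/2$. Before that item is shown, the run depends on $U_i$ only through this inequality. With probability $1/2$ we therefore have $U_i\le3/4$. In that case the revision gains exactly one agreement and is accepted. Since the parent's score never decreases, $\Gamma_s\ge1/8-o(1)$.

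**(b) Re-scoring.** In each of the first $n'$ slots, the revision's count and the parent's new count are conditionally independent, and the former stochastically dominates the latter. Two independent copies of the parent's count tie with probability $o(1)$, because their variance is at least $3n/16$. Each revision is thus accepted with probability at least $1/2-o(1)$.

Copied items are never removed, so $p_{R-1}$ contains at least $n/8-o(n)$ of them in expectation. The final score is at least the fresh score of $p_{R-1}$ in slot $R$. Hence $\Gamma_s\ge1/32-o(1)$.

**(c) Teacher memory.** The teacher repeats the zero table until it has seen $n'$ distinct items, and then copies them all. With probability $1-o(1)$, this revision scores $1/2+1/16-o(1)$ and is accepted. The parent's score cannot decrease afterward, so $\Gamma_s\ge1/16-o(1)$.

**(d) Large batches.** With probability $1-o(1)$, the initial count and all counts in the first $n$ slots lie within $\sqrt{n\log n}$ of their means. Copying a batch of new items raises the mean count by $b/4>2\sqrt{n\log n}$. Every revision is therefore accepted until at least $n'$ items have been copied. As in (c), $\Gamma_s\ge1/16-o(1)$. ∎
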